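# THE SHARP ORDER OF COMPRESSIBILITY FOR OPERATOR EQUATIONS IN FRAMES OF SUBSPACES

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adaptive methods based on a frame of subspaces assume that the block matrix $M$ of the operator is compressible. We determine how much of this assumption follows from the behaviour of single columns. Let $M$ be bounded and self-adjoint, let $s>1/2$, and suppose that each block column is approximated by $k$ of its blocks with error $O(k^{-s})$, uniformly. Then $M$ is approximated in norm, by matrices with $k$ blocks in each row and column, with error $O(k^{-\sigma(s)})$, where
$$\sigma(s)=s-\frac12+\frac1{4s+4}.$$
This holds for subspaces of arbitrary dimensions, and in that generality the exponent is best possible. For bounded dimensions it improves to $s$. The number $\sigma(s)$ is also the exact worst-case limit for matrix-vector routines that choose a sparse block matrix from the norms of the entries of their input. We prove that the approximating matrices exist, but we do not bound the cost of finding them.

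**Keywords:** frame of subspaces, compressible matrix, best $N$-term approximation, adaptive algorithm, Kadison–Singer problem, residually finite group.

**AMS Subject Classification:** 65J10, 42C15, 41A46, 20F67

## 1. Introduction and preliminaries

This paper is concerned with the compressibility hypothesis in adaptive methods for an equation
$$Lu=f, \tag{1}$$
where $L$ is a bounded, invertible, self-adjoint operator on a separable complex Hilbert space $H$. Such methods were developed for wavelet bases in [9], for frames in [16], and for frames of subspaces by Jamali and Shokri Ternoniz [11]. All of them require that the matrix of $L$ can be approximated in norm by uniformly sparse matrices. The order of this approximation limits the rates for which the methods are proved optimal.

A compressible matrix preserves the classes of best $N$-term approximation ([9], and [11, Remark 3.1]). We study the converse. The usual way to compress a matrix is to delete its small entries and apply Schur's test, as in [9]; see also [10, Proposition 5.2]. If the columns can be approximated with order $s$, this gives order $s-\frac12$ for the matrix. For scalar matrices, reweighting the remaining entries does better [5, 6, 13]. For a frame of subspaces the entries are operators, and the dimensions of the subspaces enter these estimates. We find the exact order that holds independently of the dimensions.

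Let us fix the notation. Closed subspaces $\{H_i\}_{i\in\Lambda}$, with $\Lambda$ countable, orthogonal projections $\pi_i$ and weights $v_i>0$, form a frame of subspaces [8] if $\sum_i v_i^2\|\pi_if\|^2$ is equivalent to $\|f\|^2$ on $H$. Put $\mathcal H=(\sum_i\oplus H_i)_{\ell_2}$ and $TV=\sum_iv_iV_i$. Then (1) is equivalent to $MU=T^*f$, $u=TU$, where
$$M=T^*LT,\qquad M_{ij}=v_iv_j\,\pi_iL|_{H_j}.$$
The operator $M$ is bounded and self-adjoint on $\mathcal H$.

Let $\rho_N(V)$ be the distance from $V\in\mathcal H$ to the vectors with at most $N$ nonzero entries. The class $\mathcal A^s$ is defined by
$$\|V\|_{\mathcal A^s}=\sup_{N\ge0}\,(N+1)^s\rho_N(V)<\infty .$$
This quantity is equivalent to the weak $\ell_\tau$ quasi-norm of $(\|V_i\|)_i$, where $1/\tau=s+\frac12$; see [9].

For a real number $k\ge0$, a block matrix is *$k$-sparse* if each row and each column has at most $k$ nonzero blocks. Set
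$$e_k(M)=\inf\{\|M-B\|:\ B\text{ bounded and $k$-sparse}\}.$$
Then $M$ is *$s^*$-compressible* in the sense of [9, 11] exactly when $e_k(M)=O(k^{-s})$ for every $s<s^*$.

The norm of column $j$ is $\|\sum_iM_{ij}^*M_{ij}\|^{1/2}$, and the norm of row $i$ is $\|\sum_jM_{ij}M_{ij}^*\|^{1/2}$. Deleting blocks increases neither. The approximation of single columns is measured by
$$c_k(M)=\sup_j\ \inf_{\#R\le k}\Big\|\sum_{i\notin R}M_{ij}^*M_{ij}\Big\|^{1/2},\qquad [M]_s=\sup_{k\in\mathbb N_0}(k+1)^sc_k(M).$$
Clearly $c_k(M)\le e_k(M)$.

For self-adjoint $M$ and $s>\frac12$, we prove that $[M]_s<\infty$ implies $e_k(M)=O(k^{-\sigma(s)})$ (Theorem 2.1). We then show that $\sigma(s)$ cannot be increased, even for an orthogonal decomposition into finite dimensional subspaces and a positive definite $L$ (Theorem 4.1). Such an example must have unbounded dimensions (Proposition 2.1). So the loss of order is specific to frames of subspaces, and cannot be seen with ordinary frames. Section 5 derives the converse of the mapping theorem and the limit for matrix-vector routines.

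We use three known theorems. The first, due to Kyng, Luh and Song, strengthens the solution of the Kadison–Singer problem by Marcus, Spielman and Srivastava [13].

**Theorem 1.1.** *Let $\xi_e$ be finitely many independent real random variables with finite supports, and let $z_e\in\mathbb C^m$. Then for some outcome*
$$\Big\|\sum_e(\xi_e-\mathbb E\xi_e)z_ez_e^*\Big\|\le4\,\Big\|\sum_e\operatorname{Var}(\xi_e)(z_ez_e^*)^2\Big\|^{1/2}.$$

**Proof.** See [12, Theorem 1.4]. $\square$

The other two are needed only for the lower bound.

**Theorem 1.2.** *Let a simple complex of finite groups be given over a finite, simply connected, piecewise hyperbolic simplicial complex $Y$ of dimension at most two. Suppose that, in the local development at each vertex, every embedded loop in the link has length at least $2\pi$. Then the direct limit of the groups acts by isometries on a $\mathrm{CAT}(-1)$ complex $\widetilde Y$ with strict fundamental domain $Y$. The given groups embed as the stabilizers of the cells of $Y$. In particular, the direct limit is word hyperbolic.*

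**Proof.** See [7, Theorem II.12.28], together with the link condition in [7, Chapter II.5]. $\square$

**Theorem 1.3.** *Let $\mathcal Q$ be the smallest class of groups that contains the finite groups and every word hyperbolic group $G=G_0*_FG_1$ for which $G_0,G_1\in\mathcal Q$ and $F$ is finitely generated and quasiconvex in $G$. Every group in $\mathcal Q$ is residually finite.*

**Proof.** By Wise's quasiconvex hierarchy theorem [18] (see also [1]), these groups are virtually special, and hence residually finite. $\square$

We write $a\lesssim b$ if $a\le Cb$, with $C$ depending only on $s$ unless otherwise indicated.

## 2. Compression by using the columns

We begin with scalar matrices, for which the argument is the usual one of spectral sparsification.

**Lemma 2.1.** *Let $A=(a_{ij})$ be a finite or countable scalar matrix whose absolute row and column sums are at most $1$. For every $k>0$ there is a $k$-sparse scalar matrix $A'$ with $\|A-A'\|\le24k^{-1/2}$.*

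**Proof.** Schur's test gives $\|A\|\le1$, so for $k<9$ we take $A'=0$. Let $m=k/9\ge1$, and suppose first that $A$ is finite.

For each position $e=(i,j)$ with $a_e\neq0$, put $z_e=(a_e/|a_e|)\delta_i\oplus\delta_j$. Let the independent variables $\xi_e$ take values in $\{0,\max(|a_e|,1/m)\}$ and have means $|a_e|$. Then
$$\operatorname{Var}\xi_e\le\frac{|a_e|}m,\qquad (z_ez_e^*)^2=2z_ez_e^*,\qquad S:=\sum_e|a_e|z_ez_e^*\le2\,\mathrm{Id}.$$
By Theorem 1.1, some outcome $S'=\sum_e\xi_ez_ez_e^*$ satisfies $\|S-S'\|\le8m^{-1/2}=24k^{-1/2}$.

The upper right corner of $S$ is $A$. Let $A'$ be that of $S'$. The absolute row and column sums of $A'$ are the diagonal entries of $S'$, so they are at most $9$. Its nonzero entries have modulus at least $1/m$. Hence $A'$ is $k$-sparse.

For infinite $A$, apply this to increasing finite sections and take an entrywise convergent subsequence. Both conclusions pass to the limit. $\square$

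The next lemma transfers this to operator entries. The positions of the blocks are taken from a scalar problem, and their values are obtained by duality. The trace estimate (2) is a form of the comparison between two transition probabilities of quantum states [2].

**Lemma 2.2.** *Let $M$ be an $n$-sparse block matrix with row norms at most $r$ and column norms at most $c$. For every $k>0$ there is a $k$-sparse block matrix $B$ such that*
$$\|M-B\|^2\le24\,n\,r\,c\,k^{-1/2}.$$

**Proof.** Let $\Gamma=\{(i,j):M_{ij}\ne0\}$. Lemma 2.1 gives a $k$-sparse scalar matrix $A'$ with $\|1_\Gamma-A'\|\le24nk^{-1/2}$. Let $G$ be the support of $A'$.

Let $X$ be an operator on $\mathcal H$ of trace norm $1$, with $X_{ij}=0$ for $(i,j)\in G$. Factor $X=u^*v$ with $\|u\|_2=\|v\|_2=1$, where $\|\cdot\|_2$ is the Hilbert–Schmidt norm. Let $u_i,v_j$ be the restrictions of $u,v$ to $H_i,H_j$, and take the polar decompositions
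$$u_i=x_iU_i,\quad v_j=y_jW_j,\qquad x_i=(u_iu_i^*)^{1/2},\quad y_j=(v_jv_j^*)^{1/2}.$$
Then $\sum_i\|x_i\|_2^2=\sum_j\|y_j\|_2^2=1$. With $N_{ij}=U_iM_{ij}W_j^*$, we have
$$\operatorname{tr}(X^*M)=\operatorname{tr}(uMv^*)=\sum_{(i,j)\in\Gamma}\operatorname{tr}(x_iN_{ij}y_j).$$
For positive Hilbert–Schmidt operators $x,y$ and a bounded operator $N$,
$$|\operatorname{tr}(xNy)|^2\le\|y^{1/2}x^{1/2}\|_2^2\,\|x^{1/2}Ny^{1/2}\|_2^2\le\operatorname{tr}(xy)\,\|xN\|_2\,\|Ny\|_2. \tag{2}$$
Moreover,
$$\sum_{i,j}\|x_iN_{ij}\|_2^2\le\sum_{i,j}\|u_iM_{ij}\|_2^2\le r^2,$$
and in the same way $\sum_{i,j}\|N_{ij}y_j\|_2^2\le c^2$. Two applications of the Cauchy–Schwarz inequality now give
$$|\operatorname{tr}(X^*M)|^2\le rc\sum_{(i,j)\in\Gamma}\operatorname{tr}(x_iy_j).$$

For $(i,j)\in G$ we have $u_i^*v_j=0$. The ranges of $x_i$ and $y_j$ are then orthogonal, so $\operatorname{tr}(x_iy_j)=0$. A scalar matrix has the same norm on Hilbert space valued sequences as on scalar ones. Therefore
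$$\sum_{(i,j)\in\Gamma}\operatorname{tr}(x_iy_j)=\sum_{i,j}(1_\Gamma-A')_{ij}\operatorname{tr}(x_iy_j)\le24nk^{-1/2}.$$

Thus the functional $X\mapsto\operatorname{tr}(M^*X)$ has squared norm at most $24nrck^{-1/2}$ on the trace class operators vanishing on $G$. By the Hahn–Banach theorem it extends, with the same norm, to a functional $X\mapsto\operatorname{tr}(R^*X)$ on the whole trace class. Testing with a single block shows that $R_{ij}=M_{ij}$ outside $G$. Take $B=M-R$. $\square$

We also need an elementary estimate. If $M$ has at most $p$ nonzero blocks in each row and column norms at most $c$, then
$$\|MV\|^2\le p\sum_{i,j}\|M_{ij}V_j\|^2\le p\,c^2\|V\|^2. \tag{3}$$

**Theorem 2.1.** *Let $s>\frac12$, and let $M$ be bounded and self-adjoint on $\mathcal H$ with $[M]_s<\infty$. Then, whatever the dimensions of the subspaces,*
$$e_k(M)\le C_s\,[M]_s\,k^{-\sigma(s)}\qquad(k>0).$$

**Proof.** Assume $[M]_s=1$. For each $j$, choose sets $\emptyset=R_j^{-1}\subset R_j^0\subset R_j^1\subset\cdots$ such that $\#R_j^b\le2^{b+1}$ and the part of column $j$ outside $R_j^b$ has norm at most $2^{-bs}$. If $M_{ij}\ne0$, let $\ell(i,j)$ be the least $b$ with $i\in R_j^b$.

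Let $M^{a,b}$ retain the blocks with $\ell(j,i)=a$ and $\ell(i,j)=b$. Then $(M^{a,b})^*=M^{b,a}$. The rows of $M^{a,b}$ have at most $2^{a+1}$ blocks and norms $\lesssim2^{-as}$. Its columns have at most $2^{b+1}$ blocks and norms $\lesssim2^{-bs}$. For $a\le b$, (3) and Lemma 2.2 give
$$\|M^{a,b}\|^2\lesssim2^{a-2bs},\qquad e_k(M^{a,b})^2\lesssim2^{b-as-bs}\,k^{-1/2}. \tag{4}$$
Since $s>\frac12$, the first estimate shows that $M=\sum_{a,b}M^{a,b}$ converges absolutely in norm, and that $\|M\|\lesssim1$.

Fix an integer $m\ge0$. The sum of the pieces with $a,b\le m$ is $2^{m+1}$-sparse, and we keep it. By taking adjoints, it remains to treat the pieces with $b>m$ and $a\le b$. Put
$$\eta=s-\tfrac12,\qquad\kappa=\frac m{2s+2},\qquad l=b-m,\qquad h=a-b+\kappa.$$
Note that $2\sigma(s)m=2\eta m+\kappa$ and $\kappa s-m/2=-\kappa$.

If $h\le0$, we discard the piece. By (4), the squared error is
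$$\lesssim2^{-2\sigma(s)m}\,2^{-2\eta l}\,2^{h}.$$
If $h>0$, we replace the piece by a $k_{a,b}$-sparse matrix, where $k_{a,b}=2^{m-\eta(l+h)}$. By (4), the squared error is
$$\lesssim2^{-2\eta b-hs+\kappa s-m/2+\eta(l+h)/2}=2^{-2\sigma(s)m}\,2^{-3\eta l/2}\,2^{-(s-\eta/2)h}.$$

Here $l\ge1$, and $h$ runs through a subset of $\kappa+\mathbb Z$. Hence the errors have sum $\lesssim2^{-\sigma(s)m}$, and the numbers $k_{a,b}$ have sum $\lesssim2^m$. So $e_{C2^m}(M)\lesssim2^{-\sigma(s)m}$ for all $m\ge 0$, with $C$ depending only on $s$. Together with $\|M\|\lesssim1$, this proves the theorem. $\square$

For comparison, Lemma 2.1 alone shows that no order is lost when the dimensions are bounded.

**Proposition 2.1.** *If in addition $\dim H_i\le d$ for all $i$, then $e_k(M)\le C_{s,d}[M]_sk^{-s}$.*

**Proof.** Let $[M]_s=1$, and allow the constants to depend on $d$. In orthonormal bases of the $H_i$, the operator $M$ is a Hermitian scalar matrix. Each scalar column is within $(k+1)^{-s}$ of a vector with $dk$ nonzero entries. So its $\nu$-th largest entry has modulus at most $C\nu^{-s-1/2}$.

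The entries of modulus greater than $Ck^{-s-1/2}$ form a $k$-sparse scalar matrix. The others have absolute row and column sums $\lesssim k^{1/2-s}$. By Lemma 2.1, they can be replaced by a $k$-sparse scalar matrix with error $\lesssim k^{-s}$. The sum of the two matrices is $2dk$-sparse as a block matrix. $\square$

## 3. A construction based on finite groups

By Proposition 2.1, a matching lower bound must use blocks of large dimension. Ours will be built from averaging projections over subgroups of a finite group.

Groups have been used to produce operator solutions without scalar counterparts in the theory of nonlocal games [15]. The proof below also borrows from Wise's work on polygons of finite groups [17], and from the use of mod 2 coverings to produce separating sets in graphs [4].

**Proposition 3.1.** *Let $q$ be a prime and $n\ge2$ an integer. There is a finite bipartite graph $\Gamma\subset I\times J$, with degree $q$ on $I$ and degree $n$ on $J$, that has the following property. For every $\Theta\subset\Gamma$ there is a finite group with pairwise distinct subgroups $A_i$ $(i\in I)$ of order $q^2$, and subgroups $C_j$ $(j\in J)$ of order $q$, such that*
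$$C_j\subset A_i\iff(i,j)\in\Theta. \tag{5}$$

**Proof.** *Step 1: the graph.* For a finite bipartite graph $\Delta$ with edge set $E$, define a covering $\widehat\Delta$ as follows. Its vertices are the pairs $(v,x)$, with $v$ a vertex of $\Delta$ and $x\in\mathbb F_2^E$. For each edge $e=(i,j)$, join $(i,x)$ to $(j,x+\delta_e)$.

Degrees are preserved. A cycle of $\widehat\Delta$ projects to a closed walk without backtracking that uses each edge an even number of times. Hence the girth is at least doubled.

Apply this operation twice to the complete bipartite graph with degrees $q$ and $n$. We obtain a graph $\Gamma_0$ of girth at least $16$. Put $\Gamma=\widehat{\Gamma_0}$. Distinct vertices of $\Gamma$ over the same vertex of $\Gamma_0$ have distance at least $16$, because the projection of a shortest path between them contains a cycle.

We shall use the following splitting property.

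(S) *Every subgraph $\Theta$ with at least two vertices in $I$ is a union $\Theta_0\cup\Theta_1$, where each $\Theta_\nu$ has fewer vertices in $I$, and $\Theta_0\cap\Theta_1$ is a possibly empty set $W\subset J$ of vertices at mutual distance at least $16$.*

If no two $I$-vertices have a common neighbour in $\Theta$, split off the component of one of them. Otherwise some vertex $(j,y)$ has two neighbours $(i,y+\delta_e)$ and $(i',y+\delta_{e'})$ in $\Theta$, with $e\neq e'$. For $\nu=0,1$, let $\Theta_\nu$ consist of the $I$-vertices $(\cdot,x)$ of $\Theta$ with $x_e=\nu$, together with their edges and neighbours in $\Theta$. Put the isolated $J$-vertices in $\Theta_0$.

Each part contains one of the two chosen neighbours. If $j'\ne j$, all neighbours of $(j',y')$ have $x_e=y'_e$. So $W$ lies over $j$, which proves (S).

*Step 2: a hyperbolic group.* Let $A_i$ be a copy of $\mathbb F_q^2$ and $C_j$ a copy of $\mathbb F_q$. For $(i,j)\in\Gamma$, choose embeddings $\iota_{ij}:C_j\to A_i$ whose images are distinct for fixed $i$. This is possible because $A_i$ has $q+1$ subgroups of order $q$.

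For a subgraph $\Theta$, let $\mathcal U(\Theta)$ be the free product of the groups at its vertices, modulo the relations $g=\iota_{ij}(g)$ for all its edges $(i,j)$ and all $g\in C_j$.

Let $Y$ be the cone over $\Theta$, with apex $o$. Make each triangle $(o,i,j)$ a hyperbolic triangle with angles $\pi/7,\pi/3,\pi/2$ at $o,i,j$ respectively. Segments from $o$ to isolated vertices have length $1$. Attach $A_i$ to the vertex $i$, attach $C_j$ to the vertex $j$ and to the sides $[i,j]$, and attach the trivial group to every cell containing $o$. This is a simple complex of groups with direct limit $\mathcal U(\Theta)$.

The links in the local developments are as follows.

* At $o$, the link is $\Theta$, with edges of length $\pi/7$. Its cycles have at least $16$ edges.
* At $j$, it is the complete bipartite graph between $C_j$ and the neighbours of $j$, with edges of length $\pi/2$. Its cycles have at least $4$ edges.
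* At $i$, it is the incidence graph of the points of $A_i$ and the cosets of the subgroups $\iota_{ij}(C_j)$, $(i,j)\in\Theta$, with edges of length $\pi/3$. Two distinct affine lines have at most one common point, so its cycles have at least $6$ edges.

Thus Theorem 1.2 applies. The group $\mathcal U(\Theta)$ is word hyperbolic, contains the vertex groups, and acts on a $\mathrm{CAT}(-1)$ complex $\widetilde Y$.

*Step 3: the inclusions.* Fixed point sets in $\widetilde Y$ are convex, and a point that is not a vertex has a stabilizer of order at most $q$. If $A_i=A_{i'}$ with $i\neq i'$, a group of order $q^2$ would fix the segment from $i$ to $i'$. So the $A_i$ are distinct in $\mathcal U(\Theta)$.

Let $1\ne g\in C_j$. The cells containing a translate of $o$ have trivial stabilizers. Hence the fixed set of $g$ is a connected graph that contains $j$ and consists of translates of vertices and edges of $\Theta$.

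Since $A_i$ is abelian, every translate of $[i,j']$ at a vertex $\gamma i$ has stabilizer $\gamma\,\iota_{ij'}(C_{j'})\gamma^{-1}$. For different $j'$, these groups intersect trivially. So the label $j'$ cannot change along an edge path fixed by $g$, and it always equals $j$. If $g$ fixes $i$, it follows that $(i,j)\in\Theta$. This proves (5) in $\mathcal U(\Theta)$.

*Step 4: residual finiteness.* We show that $\mathcal U(\Theta)\in\mathcal Q$, by induction on the number of $I$-vertices. If there is at most one, $\mathcal U(\Theta)$ is a free product of finitely many finite groups.

Otherwise use (S), and let $F$ be the free product of the groups $C_j$, $j\in W$. By the presentations, $\mathcal U(\Theta)$ is the pushout of
$$\mathcal U(\Theta_0)\longleftarrow F\longrightarrow\mathcal U(\Theta_1).$$
Consider the Bass–Serre tree of $F$ in which each $g\in F$ is joined to the cosets $gC_j$, $j\in W$. Map this edge to $g[o,j]\subset\widetilde Y$, and give it the same length.

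Two edges meeting at $g$ are sent to directions at distance at least $16\pi/7$ in the link. Two edges meeting at $gC_j$ are sent to distinct vertices on the same side of a bipartite link with edge length $\pi/2$, so their distance is at least $\pi$. Thus geodesics of the tree are sent to local geodesics. In a $\mathrm{CAT}(-1)$ space these are geodesics, so the tree embeds isometrically.

It follows that $F\to\mathcal U(\Theta)$ is injective and a quasi-isometric embedding. Its image is therefore quasiconvex. The map factors through each $\mathcal U(\Theta_\nu)$, so both arrows above are injective, and
$$\mathcal U(\Theta)=\mathcal U(\Theta_0)*_F\mathcal U(\Theta_1)\in\mathcal Q.$$

Finally, regard $\Theta\subset\Gamma$ as a subgraph with vertex set $I\cup J$. By Theorem 1.3, some homomorphism of $\mathcal U(\Theta)$ onto a finite group is injective on the finite set $\bigcup_iA_i\cup\bigcup_jC_j$. The images of these subgroups have the required properties. $\square$

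## 4. Optimality of the exponent

Call a nonzero vector $(V_j)_{j\in J}$ *flat* if all the norms $\|V_j\|$ are equal.

**Lemma 4.1.** *Let $q$ be a prime, let $n\ge q$, and let $\Gamma\subset I\times J$ be as in Proposition 3.1. There are a finite dimensional Hilbert space $K$ and a block matrix $Z:K^J\to K^I$, vanishing outside $\Gamma$, with the following properties.*

(i) *The row norms are at most $\sqrt q$, and the column norms are at most $2\sqrt{n/q}$.*

(ii) *For every block matrix $B:K^J\to K^I$ with at most $n\#J/2$ nonzero blocks, some flat $V$ satisfies $\|(Z-B)V\|\ge\frac18\sqrt n\,\|V\|$.*

**Proof.** Write $E=\#\Gamma=q\#I=n\#J$. Fix $G\subset I\times J$ with $\#G\le E/2$. It suffices to construct $K_G$ and $Z^G$ that satisfy (i), and satisfy (ii) for matrices $B$ supported in $G$. Indeed, we may then take $K=\bigoplus_GK_G$ and $Z_{ij}=\bigoplus_GZ^G_{ij}$, and compress a given $B$ to the summand belonging to its support.

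Apply Proposition 3.1 to $\Theta=\Gamma\setminus G$. Let $\mathcal G$ be the resulting finite group, and put $K_G=\ell_2(\mathcal G)$. Let $P_i$ and $Q_j$ be the orthogonal projections obtained by averaging the left translations over $A_i$ and $C_j$. Write $\varphi$ for the normalized trace, and $\|X\|_\varphi^2=\varphi(X^*X)$.

The product of the averages over two subgroups $A,C$ has normalized trace $\#(A\cap C)/(\#A\,\#C)$. Hence
$$\begin{gathered}\varphi(P_i)=q^{-2},\qquad\varphi(P_iP_{i'})\le q^{-3}\quad(i\ne i'),\\ Q_jP_i=P_i\ \text{ on }\Theta,\qquad\varphi(P_iQ_j)=q^{-3}\ \text{ outside }\Theta.\end{gathered} \tag{6}$$
Put $S_j=\sum_{i:(i,j)\in\Theta}P_i$. This sum has at most $n$ terms, so (6) gives
$$\varphi(S_j^2)\le\Big(1+\frac nq\Big)\varphi(S_j)\le\frac{2n}q\,\varphi(S_j).$$
Let $R_j$ be the spectral projection of $S_j$ for the interval $[0,4n/q]$. Then
$$\varphi(S_jR_j)\ge\varphi(S_j)-\frac q{4n}\varphi(S_j^2)\ge\frac12\varphi(S_j).$$
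Define $Z^G_{ij}=P_iR_j$ on $\Theta$, and $Z^G_{ij}=0$ elsewhere. Each row consists of at most $q$ contractions, and column $j$ has squared norm $\|R_jS_jR_j\|\le4n/q$. This proves (i).

Now let $B$ be supported in $G$. Put $D=Z^G-B$, and let $\kappa$ be the maximum of $\|DV\|/\|V\|$ over flat $V$. For $\gamma\in\mathcal G$ and signs $\epsilon_j$, the vector $(\epsilon_jQ_j\delta_\gamma)_j$ is flat, with squared norm $\#J/q=E/(nq)$. Average first over $\gamma$ with all signs positive, and then over both $\gamma$ and the signs. This gives
$$\sum_i\Big\|\sum_jD_{ij}Q_j\Big\|_\varphi^2\le\frac{\kappa^2E}{nq},\qquad\sum_{i,j}\|D_{ij}Q_j\|_\varphi^2\le\frac{\kappa^2E}{nq}. \tag{7}$$

Set $t_{ij}=\varphi(P_iD_{ij}Q_j)=\varphi\big((Q_jP_i)(D_{ij}Q_j)\big)$. By (6),
$$\sum_i\|P_i\|_\varphi^2=Eq^{-3},\qquad \sum_{(i,j)\in G}\|Q_jP_i\|_\varphi^2\le Eq^{-3}.$$
The Cauchy–Schwarz inequality and the two parts of (7) therefore give
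$$\Big|\sum_{i,j}t_{ij}\Big|\le\frac{\kappa E}{q^2\sqrt n},\qquad\Big|\sum_{(i,j)\in G}t_{ij}\Big|\le\frac{\kappa E}{q^2\sqrt n}.$$
On the other hand, $D=Z^G$ outside $G$, so
$$\sum_{(i,j)\notin G}t_{ij}=\sum_j\varphi(S_jR_j)\ge\frac{\#\Theta}{2q^2}\ge\frac E{4q^2}.$$
Comparing these estimates yields $\kappa\ge\sqrt n/8$. $\square$

**Theorem 4.1.** *For every $s>\frac12$ there are an orthogonal decomposition of $H$ into finite dimensional subspaces, with weights $v_i=1$, and a self-adjoint operator $L$ with $\frac12\mathrm{Id}\le L\le\frac32\mathrm{Id}$, whose matrix satisfies*
$$[M]_s<\infty,\qquad e_k(M)\ge\frac1{64}(4k)^{-\sigma(s)}\quad(k\ge1).$$

**Proof.** Let $\theta=(2s+1)/(2s+2)$, so that $\sigma(s)=s-\theta/2$. For $n=4,8,16,\dots$, use Bertrand's postulate to choose a prime $q$ with $\frac12n^\theta\le q\le n^\theta$. Take $Z$ from Lemma 4.1, and put $\mu=n^{-s-1/2}q^{1/2}$.

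The columns of $\mu Z$ have at most $n$ blocks and norms at most $2n^{-s}$. Its rows have at most $q$ blocks and norms at most $qn^{-s-1/2}\le q^{-s}$. By (3), $\|\mu Z\|\le2\sqrt q\,n^{-s}\le2$. Define
$$M_n=\mathrm{Id}+\frac\mu4\begin{pmatrix}0&Z\\Z^*&0\end{pmatrix}\quad\text{on }K^I\oplus K^J.$$
Let $L=M=\bigoplus_nM_n$, the subspaces being all the copies of the spaces $K$. Then $\frac12\mathrm{Id}\le L\le\frac32\mathrm{Id}$.

Each column consists of an identity block and at most $p$ further blocks of joint norm at most $p^{-s}$, where $p=n$ or $p=q$. Thus $c_k(M)\le k^{-s}$ for integers $k\ge1$, and $[M]_s<\infty$.

Suppose that $B$ has at most $n\#J/2$ nonzero blocks in the $I\times J$ corner of the summand $M_n$. By Lemma 4.1, there is a vector $V$, supported and flat on $J$, with
$$\|(M-B)V\|\ge\frac{\mu\sqrt n}{32}\|V\|\ge\frac1{64}n^{-\sigma(s)}\|V\|. \tag{8}$$
Given $k\ge1$, choose $n$ with $2k\le n\le4k$. Then (8) applies to every $k$-sparse $B$. $\square$

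## 5. Consequences for adaptive algorithms

We first relate the columns of $M$ to the classes $\mathcal A^s$. The proof uses the exhaustion argument of Nikishin's factorization theorem [14].

**Lemma 5.1.** *Let $s^*>\frac12$, and let $M$ be bounded on $\mathcal H$. Then $M$ is bounded on $\mathcal A^s$ for all $0<s<s^*$ if and only if $[M]_s<\infty$ for all $0<s<s^*$.*

**Proof.** Suppose that $M$ is bounded on $\mathcal A^s$, and let $1/\tau=s+\frac12$. After scaling $M$,
$$\#\{i:\|M_{ij}x\|\ge1\}\le\|x\|^\tau\qquad(j\in\Lambda,\ x\in H_j). \tag{9}$$
Fix $j$ and an integer $k\ge1$, and put $\eta=2^{1/\tau}k^{-s}$. For as long as possible, choose disjoint nonempty finite sets $S_1,S_2,\dots$ and vectors $x_l\in H_j$ such that
$$\|M_{ij}x_l\|\ge1\quad(i\in S_l),\qquad\|x_l\|^2\le\#S_l/\eta^2.$$

At any stage, let $N=\sum_l\#S_l$, and let $x=\sum_l\epsilon_lx_l$ with independent random signs. If $i\in S_l$, then $\|M_{ij}x\|\ge1$ for at least one of the two values of $\epsilon_l$, whatever the other signs are. By (9),
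$$N/2\le\mathbb E\|x\|^\tau\le(N/\eta^2)^{\tau/2},$$
which means that $N\le k$.

So the process stops, and $R=\bigcup_lS_l$ has at most $k$ elements. Since no further choice is possible,
$$\#\{i\notin R:\|M_{ij}x\|\ge1\}\le\eta^2\|x\|^2\qquad(x\in H_j).$$
For a unit vector $x$, the $\nu$-th largest of the numbers $\|M_{ij}x\|$, $i\notin R$, is therefore at most $\min(\eta\nu^{-1/2},\nu^{-1/\tau})$. Summing the squares gives $c_k(M)^2\lesssim k^{-2s}\log(2k)$. Hence $[M]_t<\infty$ for all $t<s$.

Conversely, let $0<s<s^*$, choose $\max(s,\frac12)<t<t'<s^*$, and put $1/\tau=t+\frac12$. Since $[M]_{t'}<\infty$, we have $\sum_i\|M_{ij}x\|^\tau\le C\|x\|^\tau$, uniformly in $j$. As $\tau<1$, it follows that $M$ is bounded on $(\sum\oplus H_i)_{\ell_\tau}$.

A best $N$-term approximation $V_N$ of $V$ has $\ell_\tau$ quasi-norm at most $CN^{t-s}\|V\|_{\mathcal A^s}$. Therefore
$$\rho_N(MV)\le CN^{-t}\|MV_N\|_{\ell_\tau}+\|M\|\rho_N(V)\le C'N^{-s}\|V\|_{\mathcal A^s}.\qquad\square$$

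The routine APPLY of [9, 11, 16] sorts the entries of its input by size. It then multiplies the input by a sparse matrix determined by these sizes. The following definition covers all routines of this kind, counting one operation for each block.

We call $M$ *$t$-applicable* if there is a constant $C$ with the following property. For every nonnegative $w\in\ell_2(\Lambda)$ and every integer $N\ge1$, there is a block matrix $B$ with at most $N$ nonzero blocks such that
$$\|MV-BV\|\le CN^{-t}\|V\|_{\mathcal A^t}\quad\text{whenever }\|V_i\|=w_i\text{ for all }i. \tag{10}$$
Since $BV$ has at most $N$ nonzero entries, such an $M$ is bounded on $\mathcal A^t$.

**Theorem 5.1.** *Let $\frac12<s^*<\infty$. Let $M$ be bounded and self-adjoint on $\mathcal H$, and bounded on $\mathcal A^s$ for all $0<s<s^*$.*

(i) *$M$ is $\sigma(s^*)$-compressible, and it is $t$-applicable for every $0<t<\sigma(s^*)$.*

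(ii) *There is such an $M$, arising from a positive definite $L$ and an orthogonal decomposition into finite dimensional subspaces, that is neither $t$-compressible nor $t$-applicable for any $t>\sigma(s^*)$.*

(iii) *If the dimensions of the subspaces are bounded, (i) holds with $s^*$ in place of $\sigma(s^*)$.*

**Proof.** The compressibility in (i) and (iii) follows from Lemma 5.1, Theorem 2.1 and Proposition 2.1.

For applicability we repeat the construction of [9]. Suppose that $e_k(M)\le Ck^{-r}$ for all $k>0$, and let $0<t<r$. Choose $t/r<\vartheta<1$. Order the indices by decreasing $w_i$, and let $V^l$ be the part of $V$ in positions $2^l,\dots,2^{l+1}-1$. Then $\|V^l\|\le2^{-lt}\|V\|_{\mathcal A^t}$.

For $2^l\le N$, take the corresponding columns of $B$ from a $k_l$-sparse approximation of $M$, where $k_l=c(N2^{-l})^\vartheta$. Set the other columns to zero. For small $c=c(\vartheta)>0$, the number of blocks is at most $\sum_{2^l\le N}2^lk_l\le N$. The error is at most a constant times
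$$\Big(N^{-t}+\sum_{2^l\le N}(N2^{-l})^{-\vartheta r}2^{-lt}\Big)\|V\|_{\mathcal A^t}\le C'N^{-t}\|V\|_{\mathcal A^t}.$$
This proves (i) and (iii).

For (ii), take the matrix of Theorem 4.1 with $s=s^*$. It satisfies the hypotheses by Lemma 5.1, and it is not $t$-compressible for $t>\sigma(s^*)$.

In (10), let $w$ be the indicator of the set $J$ belonging to $M_n$, and let $N=n\#J/2$. Every corresponding $V$ satisfies $\|V\|_{\mathcal A^t}\le(\#J)^t\|V\|$. So (8) and (10) imply
$$\frac1{64}n^{-\sigma(s^*)}\le C(n/2)^{-t}.$$
Letting $n\to\infty$ gives $t\le\sigma(s^*)$. $\square$

**Remark 5.1.** The restrictions $s>\frac12$ and $s^*>\frac12$ are necessary, already for scalar matrices. Let $M$ be the Laurent matrix on $\ell_2(\mathbb Z)$ with symbol $1+1_{[-\pi/2,\pi/2]}$. Its entries are $O((1+|i-j|)^{-1})$, so $[M]_{1/2}<\infty$. By M. Riesz's theorem and interpolation, it is bounded on $\mathcal A^s$ for $0<s<\frac12$.

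Let $B$ be bounded and $k$-sparse. Average its conjugates by the first $N$ powers of the shift, and take a weak operator cluster point as $N\to\infty$. The result is a Laurent matrix within $\|M-B\|$ of $M$, with absolute row sums at most $\sqrt k\|B\|$. Its symbol is continuous, while that of $M$ has a jump of size $1$. Hence $e_k(M)\ge\frac12$ for every $k$. This obstruction goes back to [3].

**Remark 5.2.** Infinite dimensional subspaces occur in parametric equations. Let $H$ be the $L_2$ space of functions of $y\in[-1,1]^{\mathbb N}$ with values in a separable Hilbert space, decomposed according to the product Legendre polynomials. Let
$$L=L_0+\sum_{m\ge1}y_mL_m,$$
where the $L_m$ are bounded and self-adjoint and $\|L_m\|=O(m^{-\beta})$ with $\beta>1$. By the three-term recurrence, each $m\ge1$ contributes at most two blocks to a column, each of norm at most $\|L_m\|$, and all these blocks lie in different rows. So $[M]_{\beta-1/2}<\infty$. Truncating the series gives compressibility of order $\beta-1$, whereas Theorem 2.1 gives order $\beta-1+\frac1{4\beta+2}$.

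**Remark 5.3.** Theorem 5.1 supplies the compressibility hypothesis of the solvers in [11, 16]. Their other hypotheses, including those on the right-hand side and on the projector onto the range of $T^*$, are unaffected. As in [11], the operation count takes the compressed matrices as given. The lower bound in (ii) concerns routines of the form (10), and makes no assertion about routines that use randomization or the directions of the entries $V_i$ to choose $B$.
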